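\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{High excursions of Gaussian fields on smooth manifolds: a short proof by excursion volumes.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} A short proof is given of Piterbarg's theorem on the exact
asymptotics of the high excursion probability for a locally homogeneous
Gaussian field whose correlation is less than one at distinct points. The
parameter set is any compact set of positive volume, or a level dependent
subset of a fixed compact set with negligible boundary layer. A union bound
gives the upper estimate, the volume of the excursion set gives the lower one,
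and the two constants coincide. Under uniformity assumptions on the variance,
the same argument covers the three cases in which the variance is maximal on a
submanifold. Examples show that pointwise assumptions do not suffice.

\medskip
\textbf{Keywords:} Gaussian field; large excursion; local homogeneity;
Pickands' constant; sojourn time; harmonic mean formula.

\section{Introduction.}

Piterbarg \cite{P}, continuing \cite{KP}, studied high excursions of Gaussian
fields on manifolds. Theorem 1 of \cite{P} gives the exact asymptotics for a
locally homogeneous field. Three further propositions treat a variance which
is maximal on a submanifold. The proofs are outlined there by the Double Sum
Method of Pickands \cite{Pickands}, \cite{book}. One splits the parameter set
at two scales, freezes the coefficients by Slepian's inequality, and estimates
the probabilities of joint excursions on pairs of blocks.

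The shortest form of that method known to us is due to D\k{e}bicki, Hashorva
and Rolski \cite[Section 2]{DHR}. It is written for power correlations, and its
longest step is still the estimate for a pair of blocks. For stationary
processes there are two other routes. Albin and Choi \cite{AC} pass to a grid
and estimate the discretization error. Berman \cite{Berman} uses sojourn times,
and needs an estimate showing that very short excursions are negligible.

Our proof of the theorem needs none of these three estimates. It consists of
Lemmas \ref{power}, \ref{local}, \ref{clump} and Subsection \ref{main}. Distant
points interact only through the tail of a single normal variable. The
existence and positivity of Pickands' constant come with the argument.

The statement in \cite{P} requires two corrections, without which it is false.
The correlation must be less than one at distinct points, and a set depending
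on the level needs a condition on its boundary; see Remark \ref{sets}. The
assumptions of the propositions must also be strengthened, and the final
decomposition of \cite{P} must be replaced; see Subsection \ref{general}. We do
not treat unboundedly expanding sets, which \cite{P} mentions in a remark.

\subsection{General setting.}

Let $X$ be a centered a.s. continuous Gaussian field on a smooth
$d$-dimensional manifold $\mathcal S$, with variance $\sigma^2\le1$ and
correlation function $r$. Put $\mathcal M=\{\sigma=1\}$. As in \cite{P}, the
results are stated in one map $U$ of an atlas, on which $\sigma>0$. We identify
$U$ with an open subset of $\R^d$, put $M=\mathcal M\cap U$, and fix a compact
set $A\subset U$ which meets $M$. Denote
\[
P(D;u)=P(\sup_D X>u),\quad \Psi(u)=\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u},\quad
X_0=\frac X\sigma,\quad f=\frac{1-\sigma^2}2 .
\]
Vectors are multiplied and divided coordinatewise. We write $|s|$ for the
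maximum norm of a vector and $|D|$ for the volume of a set. The letters $c,L$
denote positive constants which may change from line to line.

The first two conditions are Conditions 3 and 4 of \cite{P}.

\begin{condition}\label{C1}
For each $t\in M$ there is a correlation function $r_t$ of a homogeneous
field, with $r_t(s)<1$ for $s\ne0$, such that
$1-r(s_1,s_2)\sim1-r_t(s_2-s_1)$ as $s_1,s_2\to t$.
\end{condition}

\begin{condition}\label{C2}
There are vectors $q=q(u)$ and $C_t$ with positive coordinates, $C_t$
continuous in $t\in U$, and a finite function $h$, positive outside the origin,
such that for each $t\in M$, uniformly on bounded sets,
\[
\lim_{u\to\infty}u^2\bigl(1-r_t(C_t\,q(u)s)\bigr)=h(s).
\]
\end{condition}

\begin{condition}\label{C3}
$r(s,t)<1$ for distinct $s,t\in\mathcal M$.
\end{condition}

These three conditions are assumed throughout. Put
\[
Q_k=\prod_{i\le k}q_i(u),\quad J_k(t)=\prod_{i\le k}C_{it},\quad Q=Q_d,\quad J=J_d .
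\]
Let $\chi$ be the continuous Gaussian field with $\chi(0)=0$,
$E\chi(s)=-h(s)$ and $\operatorname{var}(\chi(s_1)-\chi(s_2))=2h(s_1-s_2)$. It
arises as a limit in Lemma \ref{local}. Put $H(B)=E\exp(\max_B\chi)$.

\subsection{Example. Norm of a Gaussian vector process.}

Let $\mathbf X(t)\in\R^n$, $n\ge2$, have independent centered stationary
coordinates with covariance $\varrho(t)=1-|t|^\alpha+o(|t|^\alpha)$, where
$|\varrho(t)|<1$ for $t\neq0$. Its Euclidean norm is the maximum of
$\langle v,\mathbf X(t)\rangle$ over the unit sphere. In stereographic
coordinates this field satisfies the conditions with
$q=(u^{-2/\alpha},u^{-1},\dots,u^{-1})$ and
$h(s)=|s_1|^\alpha+\frac12\sum_{i>1}s_i^2$, and $dt/J(t)$ is the volume element
of the cylinder. Unequal or nonconstant variances of the coordinates lead to
proper submanifolds $\mathcal M$.

\subsection{Tools. The volume of the excursion set.}

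We replace the Bonferroni inequalities by two deterministic ones. For a
bounded Borel set $Z\subset\R^k$, a cube $B=[-T,T]^k$ and $\eps>0$,
\begin{align}
\I\{Z\ne\varnothing\}&\le\frac1{|B|}\int_{\R^k}\I\{Z\cap(x+B)\ne\varnothing\}\,dx,\label{up}\\
\I\{Z\ne\varnothing\}&\ge\int_Z\frac{dx}{\eps+|Z\cap(x+B)|}
-\frac1{\eps^2}\int_Z|Z\setminus(x+B)|\,dx.\label{low}
\end{align}
The first holds because a point $z\in Z$ makes the integrand equal to one on
$z-B$. The second is trivial if $|Z|=0$. Otherwise it follows from
$1=\int_Zdx/|Z|$ and the inequality $1/(a+b)\ge1/(\eps+a)-b/\eps^2$ for
$a,b\ge0$.

The identity $1=\int_Zdx/|Z|$ is the harmonic mean formula of Aldous
\cite{Aldous}; see \cite{BHS} for continuous parameter. The separation of a
sojourn time into near and distant parts is Berman's \cite{Berman}. Formula
(\ref{H}) for Pickands' constant is known \cite{Aldous}, \cite{DMP}, and the
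shift and averaging used to prove it are close to \cite{DY} and
\cite[Section 5]{DHR}. The simplification lies in how these are combined. For
$X$ the harmonic mean formula is used only from below, where small values of
$|Z|$ do no harm. They have to be controlled only for the limit field, and
there the finiteness of $H([0,1]^d)$ is enough.

We quote two standard facts \cite[Theorems 2.1.1 and 1.3.3]{AT} on a centered
continuous Gaussian field $G$ on a compact set $D$.

\emph{Borell--TIS inequality.} If $\operatorname{var}G\le v$, then
$E\max G<\infty$ and $P(\max G>E\max G+x)\le e^{-x^2/2v}$ for $x>0$.

\emph{Entropy bound} (Dudley's bound together with the above; see
\cite[Fact 2.2]{DHR}). Let $D$ lie in a given box, let $G$ vanish at some point,
and let $E(G(s)-G(t))^2\le L|s-t|^a$. Then $E\exp(\lambda\max|G|)$ is bounded in
terms of the box, $L$, $a$ and $\lambda$. For fixed $D$, $L$, $a$ such fields
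form a tight family in $C(D)$.

\section{Power bounds and the informative set.}

For power correlations the next lemma is immediate. In general it takes the
place of the theory of regular variation.

\begin{lemma}\label{power}
The function $h$ is continuous, $q(u)\to0$, and $1/Q=O(u^L)$. There are $a>0$
and a compact neighbourhood $K\subset U$ of $A\cap M$ such that, for large $u$
and $t,\,t+qs\in K$,
\begin{equation}\label{pb}
u^2(1-r(t,t+qs))\
\begin{cases}\le L|s|^a,&|s|\le1,\\ \ge c|s|^a,&|s|>1.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By Condition \ref{C1}, $r_t$ is continuous at zero, hence everywhere. So $h$ is
continuous and $h(0)=0$. Let $e_i$ be the coordinate vectors. If
$q_i(u)\ge\delta>0$ along a sequence, Condition \ref{C2} fails at
$s=\delta e_i/q_i(u)$. Thus $q\to0$. Next, for some $\eta\in(0,1)$ and $u_0$,
\begin{equation}\label{doubling}
q_i(v)\ge\eta q_i(u),\qquad u_0\le u\le v\le2u .
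\end{equation}
Otherwise, along a sequence, $1-r_t(C_tq_i(v)e_i)$ would be both $o(u^{-2})$ and
equivalent to $v^{-2}h(e_i)$. Iterating (\ref{doubling}) gives $1/Q=O(u^L)$.

Cover $A\cap M$ by finitely many balls in which the ratio in Condition \ref{C1}
lies in $[1/2,2]$. By this and Condition \ref{C3}, $r<1$ off the diagonal of
$K\times K$ if $K$ is small. For distinct $x,y\in K$ put $N(v)=|(y-x)/q(v)|$.
Increasing $u_0$, we get from Condition \ref{C2} at the centers of the balls that
\begin{equation}\label{annulus}
c\le v^2(1-r(x,y))\le L\quad\text{if }v\ge u_0\text{ and }\eta\le N(v)\le1 .
\end{equation}
Note that $N(2v)\le N(v)/\eta$, and define $a$ by $\eta^a=1/4$.

If $N(u)\le1$, take the least $n\ge0$ with $N(2^nu)\ge\eta$. Then
(\ref{annulus}) applies at $2^nu$. So $u^2(1-r(x,y))\le L4^{-n}$, while
$N(u)\ge\eta^{n+1}$. This is the first bound.

If $N(u)>1$, take the least $n$ for which $v=2^{-n}u$ satisfies $N(v)\le1$ or
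$v<2u_0$. If $N(v)\le1$, then (\ref{annulus}) applies at $v$. If not, then
$q_i(v)\ge\eta q_i(u_0)$ and hence $|y-x|\ge c$. In both cases
$v^2(1-r(x,y))\ge c$ and $N(v)\le L$. So $u^2(1-r(x,y))\ge c4^n$, while
$N(u)\le L\eta^{-n}$. This is the second bound.
\end{proof}

Denote
\[
A_u=A\cap\{f\le u^{-3/2}\},\qquad w=w_u=e^{-u^2f}\I_{A_u}.
\]
The sets $A_u$ decrease to $A\cap M$. For constant variance $A_u=A$, and the
next lemma is not needed.

\begin{lemma}\label{inform}
$P(A;u)\sim P(A_u;u)$ as $u\to\infty$.
\end{lemma}

\begin{proof}
We have $P(A_u;u)\ge(1+o(1))\Psi(u)$. Since $\sup_{A\setminus K}\sigma<1$, the
Borell--TIS inequality gives $P(A\setminus K;u)=o(\Psi(u))$. Since
$1/\sigma\ge1+f$, an excursion on $(A\cap K)\setminus A_u$ requires
$X_0>u+u^{-1/2}$. Cover $K$ by $O(1/Q)$ translates of $q[0,1]^d$. On each piece
of $K$ we have $E\max X_0\le L/u$, by (\ref{pb}) and the entropy bound. So the
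probability of such an excursion is at most
$LQ^{-1}e^{-u^2/2-\sqrt u}=o(\Psi(u))$.
\end{proof}

\section{Exact asymptotics.}

\textbf{The local lemma.} This is Pickands' lemma \cite[Lemma 6.1]{book},
arranged so that the excursion set near $t$ is a level set of one field. Fix a
box $B$. For $s\in B$ put $\rho(s)=r(t,t+qs)$ and
\[
y=u(X_0(t)-u),\qquad
\zeta(s)=\zeta_{u,t}(s)=\frac{u(X_0(t+qs)-u)}{\rho(s)}-y .
\]

\begin{lemma}\label{local}
The variable $y$ has density $\Psi(u)e^{-y-y^2/2u^2}$ and is independent of
$\zeta$. If $u\to\infty$ and $t\to t_0\in A\cap M$, then $\zeta$ converges weakly
in $C(B)$ to $\chi(\cdot/C_{t_0})$, and $Ee^{2\max_B|\zeta|}$ stays bounded.
\end{lemma}

\begin{proof}
We have $\rho\zeta=G-u^2(1-\rho)$, where $G(s)=u(X_0(t+qs)-\rho(s)X_0(t))$ is
uncorrelated with $X_0(t)$. By Conditions \ref{C1} and \ref{C2}, uniformly on
$B\times B$,
\[
u^2(1-r(t+qs_1,t+qs_2))\to h((s_1-s_2)/C_{t_0}).
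\]
Hence $\rho=1+O(u^{-2})$, and the mean and covariance of $\rho\zeta$ converge
uniformly to those of $\chi(\cdot/C_{t_0})$. The increments of $G$ are
orthogonal projections of those of $uX_0$. So (\ref{pb}) and the entropy bound
give tightness and the moment bound.
\end{proof}

By compactness, the convergence is uniform over points $t$ whose distance to
$A\cap M$ tends to zero. Only such points occur below. By the definition of
$\zeta$,
\begin{equation}\label{rule}
X(t+qs)>u\iff y+\zeta(s)>m(s):=\frac{u^2}{\rho(s)}\Bigl(\frac1{\sigma(t+qs)}-1\Bigr).
\end{equation}
Here $m=0$ if $\sigma\equiv1$. In general $1/\sigma=(1-2f)^{-1/2}$ gives
\begin{equation}\label{m}
0\le m(s)-u^2f(t+qs)\le L/u,\qquad t+qs\in A_u .
\end{equation}
Bounding the density of $y$ by $\Psi(u)e^{-y}$, we get for
$D\subset A_u\cap(t+qB)$ that
\begin{equation}\label{one}
P(D;u)\le\Psi(u)\,E\sup_{s:\,t+qs\in D}w(t+qs)e^{\zeta(s)} .
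\end{equation}

\textbf{Two points.} If $X(s)>u$ and $X(t)>u$, then $(X_0(s)+X_0(t))/2$ exceeds
$u+u(f(s)+f(t))/2$. This normal variable has variance $1-(1-r(s,t))/2$. Hence,
for $s,t\in A_u$, by (\ref{pb}),
\begin{align}
P(X(s)>u,X(t)>u)&\le\Psi(u)\sqrt{w(s)w(t)}\,e^{-u^2(1-r(s,t))/4}\nonumber\\
&\le L\Psi(u)(w(s)+w(t))\,e^{-c|(s-t)/q|^a}.\label{two}
\end{align}

\textbf{The constant.} The next lemma shows that (\ref{up}) and (\ref{low})
lead to the same number. We write $\nu[\cdot]$ for an integral with respect to
$\nu$.

\begin{lemma}\label{clump}
Let $Z$ be a random open subset of $\R^k$ whose law under a $\sigma$-finite
measure $\nu$ is shift invariant, and let
$\nu(Z\cap[0,1]^k\ne\varnothing)<\infty$. Then, as all sides of a box $B$ tend
to infinity,
\[
\frac{\nu(Z\cap B\ne\varnothing)}{|B|}\to\nu\Bigl[\frac{\I\{0\in Z\}}{|Z|}\Bigr]<\infty .
\]
\end{lemma}

\begin{proof}
Put $\theta(D)=\nu[\I\{0\in Z\}/|Z\cap D|]$, which decreases as $D$ grows. An
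open set which meets $B$ does so in positive volume. So by Fubini's theorem and
shift invariance,
\[
\nu(Z\cap B\ne\varnothing)=\int_B\nu\Bigl[\frac{\I\{x\in Z\}}{|Z\cap B|}\Bigr]dx
=\int_B\theta(B-x)\,dx\ge|B|\,\theta(\R^k).
\]
Let $\theta_n=\int_{[0,1]^k}\theta([-n,n+1]^k-x)\,dx$. The same identity gives
$\theta_0<\infty$, so $\theta_n\downarrow\theta(\R^k)$ by dominated convergence.
For the upper bound we may assume that $B$ has integer sides. A unit cube of
$B$ at distance at least $n$ from $\partial B$ contributes at most $\theta_n$ to
$\int_B\theta(B-x)\,dx$. The other $o(|B|)$ cubes contribute at most $\theta_0$
each.
\end{proof}

From now on $\nu$ is the law of $Y=y+\chi$ under $e^{-y}dy\otimes P$, $y\in\R$.
It is shift invariant. Indeed, take $y+\chi(x)$ as the new variable of
integration. This multiplies $P$ by the density $e^{\chi(x)}$, under which
$\chi(x+s)-\chi(x)$ is Gaussian with the covariance of $\chi$ and with mean
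\[
h(x)-h(x+s)+\operatorname{cov}(\chi(x+s)-\chi(x),\chi(x))=-h(s).
\]
For $Z=\{Y>0\}$ we have $\nu(Z\cap B\ne\varnothing)=H(B)<\infty$. Thus
\begin{equation}\label{H}
H:=\lim\frac{H(B)}{|B|}=E\frac1V,\qquad V=|\{s:\mathcal E+\chi(s)>0\}|,
\end{equation}
where $\mathcal E$ is a standard exponential variable independent of $\chi$.
By (\ref{pb}), $h(s)\ge c|s|^a$ for large $|s|$. Therefore
$EV\le\int Ee^{(\mathcal E+\chi(s))/2}ds=2\int e^{-h/4}<\infty$, and $0<H<\infty$.

\subsection{Locally homogeneous fields.}\label{main}

\begin{theorem}\label{T1}
Let $\sigma\equiv1$, and let Conditions \ref{C1}--\ref{C3} hold. Then for every
compact set $D\subset U$ of positive volume,
\begin{equation}\label{result}
P(D;u)\sim H\int_D\prod_{i=1}^dC_{it}^{-1}\,dt\ \prod_{i=1}^dq_i(u)^{-1}\,\Psi(u),
\qquad u\to\infty,
\end{equation}
where $H=\lim_{T\to\infty}T^{-d}H([0,T]^d)\in(0,\infty)$. The set $D=D(u)$ may
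depend on $u$, provided it stays in a fixed compact set $A\subset U$ and
\begin{equation}\label{layer}
|D+q(u)[-T,T]^d|\sim|D|\quad\text{for every }T>0 .
\end{equation}
\end{theorem}

\begin{proof}
A fixed compact set satisfies (\ref{layer}), since $q\to0$. Put $B=[-T,T]^d$
and $Z=\{t/q:\ t\in D,\ X(t)>u\}$.

\emph{Upper bound.} Take expectations in (\ref{up}). By (\ref{one}), Lemma
\ref{local} and (\ref{layer}),
\[
\frac{Q\,P(D;u)}{\Psi(u)}\le\int_{D+qB}\frac{E\exp(\max_B\zeta_{u,t})}{|B|}\,dt
=\int_D\frac{H(B/C_t)}{|B|}\,dt+o(|D|).
\]
By (\ref{H}), the last integrand tends to $H/J(t)$ as $T\to\infty$, uniformly
in $t\in A$.

\emph{Lower bound.} Take expectations in (\ref{low}). By (\ref{rule}) and
(\ref{two}),
\begin{align*}
\frac{Q\,P(D;u)}{\Psi(u)}\ge{}&\int_DE\int_0^\infty
\frac{e^{-y-y^2/2u^2}\,dy}{\eps+|\{s\in B:y+\zeta_{u,t}(s)>0\}|}\,dt\\
&-\frac{L|D|}{\eps^2}\int_{|s|>T}e^{-c|s|^a}ds .
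\end{align*}
Dropping $y^2/2u^2$ changes the integral in $y$ by $o(1)$. That integral is
then a bounded functional of $\zeta$. It is continuous, because the effect of
changing $\zeta$ by at most $\delta$ lies between those of shifting $y$ by
$\pm\delta$ in the denominator. By Lemma \ref{local} we may replace
$\zeta_{u,t}$ by $\chi(\cdot/C_t)$. Enlarging $B$ to $\R^d$, we see that the
first term is at least
\[
\int_DE\frac1{\eps+J(t)V}\,dt-o(|D|).
\]
Divide by $|D|$ and let $u\to\infty$, then $T\to\infty$, then $\eps\to0$. By
(\ref{H}), the integrand tends to $H/J(t)$, uniformly in $t\in A$.
\end{proof}

\begin{remark}\label{sets}
Condition \ref{C3} is not stated in \cite{P}. A periodic process observed over
two periods shows that it cannot be omitted.

For sets depending on $u$, \cite{P} asks that $D$ lie between two boxes
$\prod[-U_i^\pm,U_i^\pm]$ with $U_i^-q_i\to\infty$. For bounded sets this has to
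be read as $U_i^-/q_i\to\infty$. Then (\ref{layer}) holds if $U_i^+\sim U_i^-$.
It also holds if $D$ is convex, since $D+qB\subset(1+o(1))D$. The two
inclusions alone are not enough. Add to a fixed cube many tiny cubes of total
volume $o(1)$, spread densely enough over the doubled cube. The probability is
then equivalent to that for the doubled cube, while the right side of
(\ref{result}) is asymptotically unchanged.
\end{remark}

When $M$ is a submanifold of dimension $k\ge1$, we take, as in \cite{P},
coordinates in which $M=U\cap\R^k$. We write $t=t'+t''$ with $t'\in\R^k$ and
$t''\in\R^{d-k}$. Theorem \ref{T1} for the restriction of $X$ to $M$ reads as
follows.

\begin{proposition}\label{onM}
For a compact set $M_1\subset M=U\cap\R^k$ of positive $k$-dimensional volume,
\[
P(M_1;u)\sim H_k\int_{M_1}\frac{dt}{J_k(t)}\,\frac{\Psi(u)}{Q_k},\qquad
H_k=\lim_{T\to\infty}\frac{H([0,T]^k\times\{0\})}{T^k}\in(0,\infty).
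\]
The set $M_1$ may depend on $u$ as in Theorem \ref{T1}.
\end{proposition}

\subsection{The homogeneous like case.}

Here the variance changes slowly at the scale $q$. We express this by the
analogue of (\ref{layer}). Put $\bar w(t)=\max_{|s|\le T}w(t+qs)$.

\begin{proposition}\label{homog}
If $\int\bar w\sim\int w$ as $u\to\infty$ for every $T>0$, then
\[
P(A;u)\sim H\int_A\frac{e^{-u^2f(t)}}{J(t)}\,dt\ \frac{\Psi(u)}Q .
\]
\end{proposition}

\begin{proof}
We may replace $A$ by $A_u$, by Lemma \ref{inform} and since
$e^{-\sqrt u}=o(Q)$. Follow the proof of Theorem \ref{T1} with $D=A_u$ and with
$\int w$ in place of $|D|$. In the upper bound (\ref{one}) adds the factor
$\bar w(t)$, which may be replaced by $w(t)$. In the lower bound (\ref{two})
gives the same estimate of the second term.

For the first term, choose $\delta\to0$ so slowly that the points with
$\bar w(t)>e^\delta w(t)$ contribute $o(\int w)$ to $\int w$, and discard them.
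At a remaining point of $A_u$ put $z=y-m(0)$. By (\ref{rule}) and (\ref{m}),
$X(t)>u$ means $z>0$, and an excursion at $t+qs\in A_u$, $s\in B$, implies
$z+\zeta(s)>-\delta-L/u$. Since $m(0)=O(\sqrt u)$, the density of $z$ is
$(1+o(1))\Psi(u)w(t)e^{-z}$ on bounded sets. So the integrand is at least
$w(t)\bigl(E(\eps+J(t)V)^{-1}-o(1)\bigr)$, and we conclude as before.
\end{proof}

For example, let $A$ be a box and $f(t)\sim\sum_{i>k}a_i(t')|t_i|^{\beta_i}$
uniformly as $t''\to0$, with positive continuous $a_i$ and
$u^2q_i^{\beta_i}\to0$. The assumption then follows from the substitution
$t_i=u^{-2/\beta_i}x_i$ and dominated convergence. Note that $1/J$ belongs under
the Laplace integral. The product of two integrals printed in \cite{P}
integrates along $M$ twice.

\subsection{The Talagrand case.}\label{tal}

In this subsection and the next, $M=U\cap\R^k$ with $1\le k<d$. We assume that
$M_1=A\cap M$ has positive $k$-dimensional volume and that $t'\in M_1$ for all
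$t\in A$. The following is a uniform version of Condition 5 of \cite{P}, for
positive limits.

\begin{condition}\label{C4}
(i) For every $\eta\in(0,1)$ there is $c>0$ such that $u^2f(t)\ge c$ for all
large $u$ and all $t\in A$ with $\eta\le|t''/q|\le1$.

(ii) For almost every $t\in M_1$ there is a function
$h_{1t}:\R^{d-k}\to[0,\infty]$, $h_{1t}(0)=0$, such that
$w_u(t+C_tqs)\to e^{-h_{1t}(s'')}$ uniformly on compact subsets of $\{s''\ne0\}$.
\end{condition}

The last paragraph of the proof of Lemma \ref{power} applies to $f(t)$ in place
of $1-r(x,y)$, with $N(v)=|t''/q(v)|$ and with (i) in place of (\ref{annulus}).
It gives
\begin{equation}\label{tail}
w(t)\le Le^{-c|t''/q|^a},\qquad\text{hence}\qquad e^{-h_{1t}(b)}\le Le^{-c|b|^a}.
\end{equation}
For $F\subset\R^{d-k}$ and a box $B\subset\R^k$ put
\begin{gather*}
Z_F=\{s\in\R^k:Y(s+b)>h_{1t}(b)\text{ for some }b\in F\},\\
G_t(B,F)=\nu(Z_F\cap B\ne\varnothing)=E\sup_{s\in B\times F}e^{\chi(s)-h_{1t}(s'')}.
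\end{gather*}
Summing over unit cubes and using (\ref{tail}), we get $G_t(B,F)\le L|B|$ if
the sides of $B$ are at least one. By Lemma \ref{clump}, $G_t(B,F)/|B|$ has a
limit $p_t(F)$. Denote $P_t=p_t(\R^{d-k})$, so that $H_k\le P_t\le L$.

\begin{proposition}\label{Tal}
Under the assumptions of this subsection, including Condition \ref{C4},
\begin{equation}\label{upper}
\limsup_{u\to\infty}\frac{Q_kP(A;u)}{\Psi(u)}\le\int_{M_1}\frac{P_t}{J_k(t)}\,dt .
\end{equation}
If $h_{1t}=\infty$ outside the origin for almost all $t$, then
\[
P(A;u)\sim H_k\int_{M_1}\frac{dt}{J_k(t)}\,\frac{\Psi(u)}{Q_k}.
\]
\end{proposition}

\begin{proof}
Let $B=[-T,T]^k$. Apply (\ref{up}) to the projection of the rescaled excursion
set on $\R^k$:
\[
Q_kP(A_u;u)\le\frac1{|B|}\int_{M_1+qB}P\bigl(A_u\cap(t+q(B\times\R^{d-k}));u\bigr)\,dt .
\]
Divide $B\times\R^{d-k}$ at $|s''|=S$. By (\ref{one}) on unit cubes and
(\ref{tail}), the outer part contributes at most $|B|\delta_S\Psi(u)$ to the
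integrand, where $\delta_S\to0$ as $S\to\infty$. To the inner part apply
(\ref{one}) once. Use (ii) away from $s''=0$, and use $w\le1$ and the continuity
of $\chi$ near $s''=0$. By Lemma \ref{local}, this probability divided by
$\Psi(u)$ is bounded, and its upper limit is at most $G_t(B/C_t,\R^{d-k})$ for
almost every $t\in M_1$. Letting $u$, $S$ and $T$ tend to infinity in this
order gives (\ref{upper}). If $h_{1t}=\infty$ outside the origin, then $P_t=H_k$,
and Proposition \ref{onM} is the matching lower bound.
\end{proof}

\subsection{The transition case.}

\begin{proposition}\label{trans}
Let the assumptions of Subsection \ref{tal}, including Condition \ref{C4},
hold. Suppose that near almost every $t\in M_1$ the set $A$ coincides with
$M_1\times N_t$, where $N_t$ is $\R^{d-k}$ or $[0,\infty)^{d-k}$. Then
\[
P(A;u)\sim\int_{M_1}\frac{P_t}{J_k(t)}\,dt\ \frac{\Psi(u)}{Q_k},\qquad
P_t=\lim_{T,S\to\infty}\frac{G_t([0,T]^k,[-S,S]^{d-k}\cap N_t)}{T^k}.
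\]
\end{proposition}

\begin{proof}
Put $I=[0,1]^k$. For integer $T$, a union bound over unit cubes gives
\[
0\le T^{-k}\bigl(G_t(TI,\R^{d-k})-G_t(TI,F)\bigr)\le G_t(I,\R^{d-k})-G_t(I,F).
\]
The function $e^{-h_{1t}}$ vanishes outside $N_t$, so this proves the formula
for $P_t$. By (ii) that function is continuous on $N_t\setminus\{0\}$. Hence
also $p_t(F/C_t)\uparrow P_t$ as finite sets $F\ni0$ increase to
$\mathbb Q^{d-k}$. In view of (\ref{upper}), it suffices to prove the lower bound
with $p_t(F/C_t)$ in place of $P_t$.

Apply (\ref{low}) in $\R^k$ to
\[
Z=\{t/q:\ t\in M_1,\text{ and }t+qb\in A_u,\ X(t+qb)>u\text{ for some }b\in F\}.
\]
The second term is estimated by (\ref{two}) as before, with the extra factor
$(\operatorname{card}F)^2$. For the first term fix $t$ as in (ii), and put
\[
\xi(s)=\max_{b\in F}\bigl(\zeta(s+b)-h_{1t}(b/C_t)\bigr),\qquad s\in B.
\]
By (\ref{rule}), (\ref{m}) and (ii), $t/q\in Z$ if $y+\xi(0)>\delta$, and
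$t/q+s\in Z$ only if $y+\xi(s)>-\delta$. Here $\delta=o(1)e^{2\max|\zeta|}$ is
independent of $y$ and tends to zero in probability. By Lemma \ref{local} and
Fatou's lemma, the expectation of the first term, multiplied by $Q_k/\Psi(u)$,
has lower limit at least
\[
\int_{M_1}\nu\Bigl[\frac{\I\{0\in Z_{F/C_t}\}}{\eps+J_k(t)|Z_{F/C_t}|}\Bigr]dt .
\]
Let $T\to\infty$ and then $\eps\to0$. By Lemma \ref{clump} the integrand
increases to $p_t(F/C_t)/J_k(t)$.
\end{proof}

\subsection{The general case.}\label{general}

For an arbitrary variance the probability can still be expressed through
$\chi$. Nothing above depends on this result. Volume may now miss the points
where the variance is largest, so we use a finite net, as in \cite{Pickands},
and count its pairs as in \cite[Section 2]{DHR}.

\begin{theorem}\label{T2}
Let Conditions \ref{C1}--\ref{C3} hold, and let $A\subset U$ be a compact set
which meets $M$. For integer $T\geq1$ put
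\[
I_T(u)=T^{-d}\sum_{x\in q\mathbb Z^d}E\sup_{s\in[0,T)^d}w(x+qs)e^{\chi(s/C_x)} .
\]
Then $\displaystyle\lim_{T\to\infty}\limsup_{u\to\infty}
\Bigl|\frac{P(A;u)}{\Psi(u)I_T(u)}-1\Bigr|=0$.
\end{theorem}

\begin{proof}
Call the sets $W_x=x+q[0,T)^d$, $x\in q\mathbb Z^d$, windows, and call them
cells when $T=1$. Uniformly in $x$ and in $D\subset A_u\cap W_x$,
\begin{equation}\label{unif}
\frac{P(D;u)}{\Psi(u)}=E\sup_{s:\,x+qs\in D}w(x+qs)e^{\chi(s/C_x)}+o(\sup_Dw).
\end{equation}
Indeed, (\ref{one}) is an asymptotic equality by (\ref{m}) and Lemma
\ref{local}, because $m=O(\sqrt u)$ makes $y^2/2u^2$ negligible. Also, by
Skorokhod's representation, $\zeta$ and $\chi$ can be coupled so that
$E\max_s|e^{\zeta(s)}-e^{\chi(s/C_x)}|\to0$.

Let $R$ be $\Psi(u)$ times the sum of $\sup w$ over all cells, and put
$\Sigma(D)=T^{-d}\sum_xP(D\cap W_x;u)$. Every point lies in $T^d$ windows, so
\[
P(A_u;u)\le\Sigma(A_u)=\Psi(u)I_T(u)+o(R).
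\]
Divide each cell into $n^d$ equal boxes. In each box which meets $A_u$ choose a
point where $w$ is at least $1-1/n$ times its supremum over the box. Call this
net $N_n$, $n\ge2$. By (\ref{unif}) and the continuity of $\chi$, there are
$\delta_n\to0$, independent of $T$, such that
\[
\Sigma(A_u)-\Sigma(N_n)\le\sum_{\text{cells }\Delta}
\bigl(P(A_u\cap\Delta;u)-P(N_n\cap\Delta;u)\bigr)\le(\delta_n+o(1))R .
\]
At most $dT^{d-1}(1+|(s-t)/q|)$ windows contain $s$ but not $t$. Fixing one
excursion point $t$ of the net and counting the windows which miss it, we get
by (\ref{two})
\[
\Sigma(N_n)-P(N_n;u)\le\frac dT\sum_{s,t\in N_n}
\Bigl(1+\Bigl|\frac{s-t}q\Bigr|\Bigr)P(X(s)>u,X(t)>u)\le\frac{L_nR}T .
\]
Finally, the number of excursion points in $N_2$ has mean at least $cR$ and, by
(\ref{two}), second moment at most $LR$. Hence $P(A_u;u)\ge cR$. Let $u$, $T$ and
$n$ tend to infinity in this order, and use Lemma \ref{inform}.
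\end{proof}

\begin{remark}\label{examples}
Three examples explain our departures from \cite{P}. Let $d=3$ and
$r(s,t)=\exp(-\sum|s_i-t_i|)$, so that $q_i=u^{-2}$. Let $A$ be a small cube
centered at zero. In each example $M$ is the first axis.

(a) Let $f=t_2^2+\min(|t_3|^{1/2},|t''|^{5/4})$. Then $u^2f(t+qs)\to0$ for
$t\in M$, which is what \cite{P} assumes in the homogeneous like case. The
Laplace integral would give $O(u^{14/5})\Psi(u)$. But the plane $t_3=0$ alone
gives the order $u^3\Psi(u)$, by Proposition \ref{homog} in two dimensions. A
similar domination by a side was found by Novikov \cite{Novikov}.

(b) Let $f=t_2^2+|t_3-t_2^2|^{1/4}$. Then $u^2f(t+qs)\to\infty$ for $t\in M$ and
each $s$ with $s''\ne0$. The Talagrand formula would give the order
$u^2\Psi(u)$, but the surface $t_3=t_2^2$ gives $u^3\Psi(u)$. So pointwise
convergence cannot replace Condition \ref{C4}.

(c) Let $f=t_2^2+|t_3|$. The decomposition in Section 4 of \cite{P} gives
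$P(A;u)\sim P(A\cap\{t_3=0\};u)$. Here $\chi$ is a sum of independent processes
$\chi_i(s_i)$, so $I_T(u)$ factorizes up to a negligible term. By Theorem
\ref{T2}, the ratio of these two probabilities has lower limit at least
$E\sup_se^{\chi_3(s)-|s|}>1$.
\end{remark}

\section{Conclusion. Summary of the results.}

Inequalities (\ref{up}) and (\ref{low}), matched by Lemma \ref{clump}, prove
Theorem \ref{T1}. Under the stated assumptions on the variance they also prove
Propositions \ref{homog}--\ref{trans}. Theorem \ref{T2} needs no assumption on
the structure of the variance.

It remains to pass from one map to a compact manifold. The union bound over a
finite cover gives the upper estimate. For disjoint compact sets
$A_1,A_2\subset\mathcal S$, the variance of $(X(s)+X(t))/2$ on $A_1\times A_2$
stays below one by Condition \ref{C3}. So the Borell--TIS inequality gives
\[
P(A_1\cup A_2;u)=P(A_1;u)+P(A_2;u)+o(\Psi(u)).
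\]
Thus the formulas above add over the pieces of an atlas whenever the pieces
can be separated, keeping the assumptions, at an arbitrarily small relative
loss in the integrals. In Theorem \ref{T1} and Propositions \ref{Tal} and
\ref{trans} the integrals do not depend on $u$. There it is enough to cut
$\mathcal M$ along sets of zero volume and to remove thin strips along the cuts.

\begin{thebibliography}{99}

\bibitem{AT} R. J. Adler, J. E. Taylor. \emph{Random Fields and Geometry.}
Springer, 2007.

\bibitem{AC} J. M. P. Albin, H. Choi. A new proof of an old result by Pickands.
\emph{Electron. Commun. Probab.} 15 (2010), 339--345.

\bibitem{Aldous} D. Aldous. \emph{Probability Approximations via the Poisson
Clumping Heuristic.} Springer, 1989.

\bibitem{Berman} S. M. Berman. Sojourns and extremes of stationary processes.
\emph{Ann. Probab.} 10 (1982), 1--46.

\bibitem{BHS} K. Bisewski, E. Hashorva, G. Shevchenko. The harmonic mean
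formula for random processes. arXiv:2106.11707.

\bibitem{DHR} K. D\k{e}bicki, E. Hashorva, T. Rolski. Exact asymptotics for
Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.

\bibitem{DMP} K. D\k{e}bicki, Z. Michna, X. Peng. Approximation of sojourn
times of Gaussian processes. \emph{Methodol. Comput. Appl. Probab.} 21 (2019),
1183--1213.

\bibitem{DY} A. B. Dieker, B. Yakir. On asymptotic constants in the theory of
extremes for Gaussian processes. \emph{Bernoulli} 20 (2014), 1600--1619.

\bibitem{KP} S. G. Kobelkov, V. I. Piterbarg. On maximum of Gaussian random
field having unique maximum point of its variance. \emph{Extremes} 22 (2019),
413--432.

\bibitem{Novikov} S. Novikov. Extremes of Gaussian fields with a product term
in the variance. arXiv:2605.22760.

\bibitem{Pickands} J. Pickands III. Upcrossing probabilities for stationary
Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.

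\bibitem{book} V. I. Piterbarg. \emph{Asymptotic Methods in the Theory of
Gaussian Processes and Fields.} Amer. Math. Soc., 1996.

\bibitem{P} V. I. Piterbarg. High excursion probabilities for Gaussian fields
on smooth manifolds. arXiv:2108.07473.

\end{thebibliography}

\end{document}
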